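# PRICE EXPERIMENTS ON A COMMON CALENDAR

Claude

*Autonomous unpublished manuscript*

*Rival sellers with constant unit costs each compare their own profit at a regular price with their own profit during a sale, and adjust the regular price accordingly. All sales take place at the same time, and mean demand derives from a smooth consumers' surplus function. If the sales are proportional to the sellers' margins, the process is a stochastic gradient ascent. When steps and sales shrink at the usual rates, its limit points are almost surely stationary points of industry profit, each seller being weighted by the depth of its sale. Neither identical sellers nor a stability condition is needed. With log-concave demand these points are Pareto optimal for the sellers, and with logit demand prices converge to the unique maximum. We also find all smooth rules for the depth of the sale under which prices approach the rest points in every such market. Equal cash discounts are not among them.*

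## 1. INTRODUCTION

A firm that does not know its demand function can estimate its marginal profit by holding a sale. Barta and Varaiya [1, Section 3.2] model this with the method of Kiefer and Wolfowitz [2]. The firm charges its regular price in the first half of each period and a lower price in the second, and moves the regular price in proportion to the difference quotient of its profits. When they turn to interacting firms [1, Section 3.3], they set the experiment aside and give each firm an unbiased sample of its marginal profit. They then argue for convergence to a Nash equilibrium, under a stability hypothesis which they themselves regard as very restrictive. We ask what happens if the rivals actually run the experiment, all in the same half of the period.

Correlated experiments are known to be capable of raising prices. Joint-profit or supracompetitive outcomes have been obtained for trial and error in symmetric Cournot markets [3], for least squares with linear demand [4, 5, 6], for bandit algorithms in duopoly [7], and for Kiefer–Wolfowitz recursions designed to collude [8]. The closest work is that of Light and Wang [9]. Their sellers fit linear models to experimental data, and converge to a conjectural variations equilibrium determined by the correlation of the experiments. They allow nonlinear demand and general correlation, but their convergence theorem needs own-price effects to dominate cross effects and curvature. For logit demand this typically holds when market shares are not too large.

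For firms on a common calendar, with constant unit costs and demand derived from a consumers' surplus function, we show the following.

(a) Sales proportional to margins need no stability or concavity hypothesis. The firms' difference quotients are, in expectation and up to constant factors, the partial derivatives of one function. As the sales shrink, that function becomes a weighted industry profit.

(b) With shrinking sales the limit points are Pareto optimal for the firms whenever demand is log-concave. Under logit demand prices converge to the global maximum of the weighted profit.

(c) The guarantee in (a) depends on how the depth of a sale varies with the price. It holds for an explicit family of rules. For every other smooth rule, including that of [1], there is a market of substitutes in which prices can, with high probability, fail to converge.

The static fact behind (a) is classical. It is the use of Slutsky symmetry by which Ramsey [10] restated optimal pricing as an equal proportional reduction of all demands. The efficiency of points at which nobody gains from a common proportional change is the theme of Roemer [11]. What appears to be new is that the experiments of uninformed rivals have a potential, exactly so for sales of finite size, together with the resulting global convergence and its converse.

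Section 2 gives a convergence theorem for an abstract ascent process. Section 3 applies it to price experiments and states the converse. Section 4 contains an example.

## 2. AN ABSTRACT ASCENT MODEL

Firm $n$, $n=1,\dots,N$, keeps an instrument $v^n$ in a compact interval $B^n$. Let $B=B^1\times\dots\times B^N$, and let $[\ ]^{B^n}$ denote the nearest point of $B^n$. Superscripts index firms, and are dropped to form vectors. The history $\mathcal F_t$ determines $v_t$. During period $t$ the firm observes an $\mathcal F_{t+1}$-measurable quantity $y_t^n$ and sets

$$v_{t+1}^n=[v_t^n+\gamma_t k^n(v_t^n)\,y_t^n]^{B^n},\tag{2.1}$$

where $k^n$ is a positive Lipschitz function on $B^n$.

Let $\Phi$ have a Lipschitz gradient on $B$. Call $v\in B$ *stationary* for $\Phi$ if $\nabla\Phi(v)\cdot(w-v)\le0$ for all $w\in B$. In the conditions below, $\gamma_t,\beta_t,\sigma_t$ are constants.

(C1) $\gamma_t>0$ and $\sum\gamma_t=\infty$.

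(C2) $|E[y_t\mid\mathcal F_t]-\nabla\Phi(v_t)|\le\beta_t$, where $\beta_t$ is bounded and $\sum\gamma_t\beta_t^2<\infty$.

(C3) $E[|y_t|^2\mid\mathcal F_t]\le\sigma_t^2$, where $\sum\gamma_t^2\sigma_t^2<\infty$.

**T2.1.** Under (C1)–(C3), almost surely $\Phi(v_t)$ converges and every limit point of $\{v_t\}$ is stationary for $\Phi$.

The proof is in Appendix A.1. It adapts the envelope method of Davis and Drusvyatskiy [12], with a Bregman distance as in [13].

The substantive condition is (C2). In [1] a globally stable equilibrium is assumed. Here $\Phi$ may have any number of stationary points, but observations made separately by $N$ firms must fit together into one gradient. We next show when they do.

## 3. SOME CONCRETE PRICE EXPERIMENTS

There are $N\ge2$ firms. Firm $n$ has constant unit cost $c^n$ and margin $m^n=p^n-c^n$. Its regular price lies in $B^n=[\underline b^n,\bar b^n]$, where $c^n<\underline b^n<\bar b^n$.

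By a *market* we mean a convex, three times continuously differentiable function $W$ on $\{p:p^n>c^n\text{ for all }n\}$, the consumers' surplus. Writing $\partial_n=\partial/\partial p^n$, mean demand and profit are

$$D^n=-\partial_nW,\qquad \pi^n=m^nD^n.$$

Aggregate demand has this form when consumers, however different from one another, have utility linear in money. Logit, probit and their finite mixtures are examples. The goods may be substitutes or complements.

A *design* assigns to each firm a positive, continuously differentiable function $\lambda^n$ on $B^n$. In period $t$ the firm first charges $p_t^n$ and then the sale price

$$q_t^n=p_t^n-a_t\lambda^n(p_t^n)\,m_t^n.\tag{3.1}$$

Here $0<a_t\le\bar a$, and $\bar a\lambda^n<1$ on $B^n$ for each $n$. The firm observes its realized profits $r^n_{t,1}$ and $r^n_{t,2}$ in the two subperiods, and nothing else. With a constant $h^n>0$, it sets

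$$p_{t+1}^n=[p_t^n+\gamma_th^nz_t^n]^{B^n},\qquad z_t^n=\frac{r_{t,1}^n-r_{t,2}^n}{p_t^n-q_t^n}.\tag{3.2}$$

Given $\mathcal F_t$, the two profits have means $\pi^n(p_t)$ and $\pi^n(q_t)$ and variances at most $\sigma^2$. They may be correlated across firms and subperiods.

The design is *proportional* if each $\lambda^n$ is constant. The design $\lambda^n=1/m^n$ gives the cash discount $a_t$ of [1, (3.11)]. We take $\gamma_t>0$ and consider either shrinking sales,

$$a_t\to0,\quad\sum\gamma_t=\infty,\quad\sum(\gamma_t/a_t)^2<\infty,\quad\sum\gamma_ta_t^2<\infty,\tag{3.3}$$

or sales of fixed depth,

$$a_t\equiv a,\quad\sum\gamma_t=\infty,\quad\sum\gamma_t^2<\infty.\tag{3.4}$$

For example, $\gamma_t=t^{-1}$ and $a_t=\bar at^{-1/4}$ satisfy (3.3).

### 3.1 *Proportional Sales*

Put $y_t^n=\lambda^n(p_t^n)z_t^n$. Then (3.2) has the form (2.1) with $k^n=h^n/\lambda^n$. Moreover $E[y_t\mid\mathcal F_t]=G_{a_t}(p_t)$, where

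$$G_a^n(p)=\frac{\pi^n(p)-\pi^n(q)}{a\,m^n},\qquad q^j=p^j-a\lambda^j(p^j)m^j.$$

Define also

$$G^n(p)=\sum_j\lambda^j(p^j)\,\partial_n\pi^j(p)=\lambda^nD^n+\sum_j\lambda^jm^j\,\partial_nD^j.\tag{3.5}$$

**L3.1.** (i) For any design, $G_a=G+O(a)$ uniformly on $B$.

(ii) For a proportional design, $G_a=\nabla\Phi_a$ exactly, where

$$\Phi_a(p)=a^{-1}[W(q)-W(p)].\tag{3.6}$$

*Proof.* Since $\partial_jD^n=\partial_nD^j$, we have

$$m^j\,\partial_j\pi^n=m^n\,\partial_n\pi^j\quad\text{for all }j,n.\tag{3.7}$$

The segments from $p\in B$ to $q$ lie in a fixed compact subset of the domain of $W$. Taylor's formula and (3.7) therefore give

$$\pi^n(p)-\pi^n(q)=a\sum_j\lambda^jm^j\partial_j\pi^n(p)+O(a^2)=a\,m^nG^n(p)+O(a^2).$$

This proves (i). For (ii), put $\theta^n=1-a\lambda^n$, so that $q^n=c^n+\theta^nm^n$. Then

$$m^n\,\partial_n[W(q)-W(p)]=m^nD^n(p)-\theta^nm^nD^n(q)=\pi^n(p)-\pi^n(q).\qquad\square$$

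A firm mistakes the effect of its rivals' sales on its own profit for an effect of its own price. By (3.7), this error is, to first order, the weighted effect of its own price on their profits. The mistake thus makes it take account of an externality of which it knows nothing.

Call $p\in B$ a *rest point* if $G(p)\cdot(p'-p)\le0$ for all $p'\in B$. By (3.5), $p^*$ is a rest point exactly when it is stationary for the industry profit $\sum_j\lambda^j(p^{*j})\pi^j$, the weights being held fixed.

**T3.1.** Suppose there is a constant $\kappa$, common to all firms, such that

$$m^n\frac{d\lambda^n}{dp^n}=\kappa\quad\text{on }B^n,\qquad n=1,\dots,N.\tag{3.8}$$

Then the following hold almost surely, in every market and from any initial prices in $B$.

(i) Under (3.3), every limit point of $\{p_t\}$ is a rest point, and $\Phi(p_t)$ converges, where

$$\Phi=\sum_j\lambda^j\pi^j+\kappa W.$$

(ii) If the design is proportional and (3.4) holds, every limit point is stationary for $\Phi_a$, and $\Phi_a(p_t)$ converges.

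*Proof.* By (3.8),

$$\partial_n\Phi=G^n+\frac{d\lambda^n}{dp^n}m^nD^n-\kappa D^n=G^n.$$

Hence (i) follows from L3.1(i) and T2.1, with $\beta_t=Ca_t$ and $\sigma_t=C/a_t$ for a suitable constant $C$. Part (ii) follows from L3.1(ii) and T2.1, with $\beta_t=0$ and $\sigma_t$ constant. $\square$

Condition (3.8) says that $\lambda^n=\lambda_0^n+\kappa\log m^n$. The main case is the proportional one, $\kappa=0$, in which the firms climb $\sum_j\lambda^j\pi^j$. The weights are the relative depths of the sales, and the speeds $h^n$ do not enter. If all firms give up the same percentage of their margins, they climb total industry profit.

Part (ii) has a curious reading. Each firm looks only at its own accounts, yet together they climb $W(q)-W(p)$, the consumers' gain from the sale.

### 3.2 *Efficiency of the Limit*

In a general market a stationary point need not be a maximum. A familiar assumption on demand gives a global conclusion.

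**T3.2.** Suppose each $D^n$ is positive and log-concave on $B$. Then, for any design, every rest point $p^*$ is Pareto optimal for the firms: no other $p\in B$ has $\pi^n(p)\ge\pi^n(p^*)$ for all $n$. In particular, under (3.3) and (3.8), almost surely every limit point of $\{p_t\}$ is Pareto optimal.

*Proof.* Let $\mu^j=\lambda^j(p^{*j})\pi^j(p^*)>0$. The function

$$\sum_j\mu^j\log\pi^j=\sum_j\mu^j(\log m^j+\log D^j)$$

is strictly concave on $B$, and its gradient at $p^*$ is $G(p^*)$. So $p^*$ is its unique maximizer on $B$. The last assertion follows from T3.1. $\square$

Demand is log-concave when each consumer buys at most one unit, choosing the largest positive excess of valuation over price, and the vector of valuations has a log-concave density [14, 15]. This includes probit demand with any nonsingular covariance matrix.

For logit demand we can identify the limit. Choose units so that

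$$D^n=e^{\alpha^n-m^n}/Z,\qquad Z=1+\sum_je^{\alpha^j-m^j},\qquad W=\log Z,$$

where the $\alpha^n$ are arbitrary. Let $\Pi=\sum_n\pi^n$.

**T3.3.** Consider a logit market and a proportional design.

(i) Under (3.3), $p_t$ converges almost surely to the unique maximizer of $\sum_j\lambda^j\pi^j$ on $B$. If this point is interior and $\Lambda$ is the maximum value, its margins are $m^n=1+\Lambda/\lambda^n$.

(ii) Under (3.4), $p_t$ converges almost surely to the unique maximizer $p^a$ of $\Phi_a$ on $B$. If every firm keeps the same fraction $\theta$ of its margin during the sale, the limiting sale prices $q^a$ satisfy

$$\Pi(q^a)\ge\theta\max_B\Pi.\tag{3.9}$$

If $p^a$ is interior, then also $\pi^n(p^a)=\pi^n(q^a)$ for every $n$.

*Proof.* For convergence it suffices, by T3.1, to show that any stationary point is the unique maximizer. We use the device of Dinkelbach [16]. Let $R=\sum_j\lambda^j\pi^j$ in case (i), and $R=e^{a\Phi_a}=Z(q)/Z(p)$ in case (ii). Let $p^*$ be stationary for $R$, and put $R^*=R(p^*)$. Then

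$$Z\,(R-R^*)=\text{constant}+\sum_jf^j(m^j),$$

where, in the two cases respectively,

$$f^j(m)=(\lambda^jm-R^*)e^{\alpha^j-m},\qquad f^j(m)=e^{\alpha^j-\theta^jm}-R^*e^{\alpha^j-m}.$$

At $p^*$ the function $Z(R-R^*)$ vanishes and has gradient $Z\nabla R$. Hence $m^{*j}$ is stationary for $f^j$ on its interval. The derivative of $f^j$ is $e^{\alpha^j-m}$ times

$$\lambda^j+R^*-\lambda^jm\qquad\text{or}\qquad R^*-\theta^je^{(1-\theta^j)m},$$

and both expressions are strictly decreasing in $m$. So $m^{*j}$ is the unique maximizer of $f^j$ on its interval, and $R<R^*$ elsewhere in $B$. Setting the first expression to zero gives the margins in (i).

For (3.9), fix $p\in B$ and put $\phi(s)=m\cdot D(c+sm)$. This is nonincreasing because $W$ is convex. We have $\phi(1)=\Pi(p)$, $\phi(\theta)=\Pi(q)/\theta$ and $a\Phi_a(p)=\int_\theta^1\phi(s)\,ds$. Therefore

$$(1-\theta)\Pi(p)\le a\Phi_a(p)\le(1-\theta)\Pi(q)/\theta.$$

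Apply the left inequality at a maximizer of $\Pi$ and the right one at $p^a$. Finally, if $p^a$ is interior then $G_a(p^a)=0$, which is the last assertion. $\square$

Thus a standing practice of giving up ten percent of the margin eventually secures at least ninety percent of the monopoly profit, in the sale period and, at an interior limit, in the regular period too. This holds for any number of logit firms, with any costs and qualities.

### 3.3 *Other Designs*

Since the rest points of every design are stationary for a weighted industry profit, one might expect every design to reach them. In fact (3.8) cannot be weakened.

**T3.4.** Fix $B$, the costs, the speeds $h^n$, and a design for which (3.8) holds with no $\kappa$. Then there exist

- a market with $W$ strictly convex, $D^n>0$, and $\partial_jD^n\ge0$ for $j\ne n$;
- a compact set $A\subset B$ containing no rest point;
- a nonempty open set $U\subset A$;

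with the following property. For each $\varepsilon>0$ and each noise bound $\sigma$ there is $\delta>0$ such that, whenever $p_1\in U$, (3.3) holds, and

$$\sup_ta_t\le\delta,\qquad\sum_t(\gamma_t/a_t)^2\le\delta,\tag{3.10}$$

with probability at least $1-\varepsilon$ the sequence $\{p_t\}$ remains in $A$ and does not converge.

The proof is in Appendix A.2. Any sequences satisfying (3.3) also satisfy (3.10) once finitely many terms are discarded.

Together, T3.1 and T3.4 say that *shrinking sales lead almost surely to the set of rest points, in every market and from every initial position, if and only if (3.8) holds.*

The cash discount of [1] has $m^n\,d\lambda^n/dp^n=-1/m^n$, so it fails the test. A fixed percentage off the price has $\lambda^n=p^n/m^n$ and $m^n\,d\lambda^n/dp^n=-c^n/m^n$, so it passes only when all unit costs are zero. For an isolated firm these are interchangeable ways of estimating a derivative. Among rivals they can behave quite differently.

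## 4. CONCLUSIONS AND A NUMERICAL EXAMPLE

On a common calendar, the depth of a price experiment plays two roles that it does not have for an isolated firm. Its level relative to the rivals' fixes the firm's weight in a cartel objective. Its dependence on the price decides whether the market is sure to approach the stationary points of that objective.

Table 4.1 illustrates T3.3 for two logit firms with $\alpha^1=\alpha^2=3$ and regular margins confined to $[1,6]$. The entries are solutions of the first-order conditions, and the Nash equilibrium is shown for comparison.

TABLE 4.1

| Outcome | $m^1$ | $m^2$ | $\pi^1$ | $\pi^2$ |
|---|---|---|---|---|
| Nash equilibrium | 1.773 | 1.773 | 0.773 | 0.773 |
| Shrinking sales, $\lambda=(1,1)$ | 3.000 | 3.000 | 1.000 | 1.000 |
| Shrinking sales, $\lambda=(2,1)$ | 2.615 | 4.231 | 1.391 | 0.448 |
| Fixed sales, $\theta=0.9$ | 3.158 | 3.158 | 0.996 | 0.996 |
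| Fixed sales, $\theta=0.5$ | 4.007 | 4.007 | 0.846 | 0.846 |

In the third row the firm with the shallower sale earns less than at the Nash equilibrium, and this remains its limit however small the sales become. Our results describe where the rule leads. They do not assert that an informed firm would choose to follow it.

The common calendar is essential to (3.5). Suppose the firms form groups, and each group tosses its own fair coin every period to decide which subperiod carries the sale. In the expansion proving L3.1(i), the terms for firms outside $n$'s group then appear with a random sign and have mean zero. The sum in (3.5) runs over $n$'s group alone, so each group has the first-order conditions of a merged firm. Groups of one recover, up to a bias $O(a_t)$, the marginal-profit samples assumed in [1]. These first-order conditions are instances of the conjectural variations of [9]. We make no convergence claim for several groups, nor for markets with income effects or nonlinear costs.

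## APPENDIX

### A.1. *Proof of T2.1*

Extend each $k^n$ continuously to the real line, keeping it constant on each side of $B^n$. Let $L$ be a Lipschitz constant for $\nabla\Phi$, and let $K=(L+2)\max_{n,s}k^n(s)$. For $w\in B$ and $v\in R^N$ define

$$\Delta(w,v)=K\sum_n\int_{w^n}^{v^n}\frac{s-w^n}{k^n(s)}\,ds.$$

This function has four properties.

1. $\Delta(w,v)\ge(1+L/2)|w-v|^2$.
2. Replacing $v$ by its nearest point in $B$ does not increase $\Delta$.
3. The derivative $\partial\Delta/\partial v^n=K(v^n-w^n)/k^n(v^n)$ is Lipschitz in $v$, uniformly in $w$.
4. The Hessian in $w$ is diagonal, with entries $K/k^n(w^n)\ge L+2$.

For $v\in B$ put

$$\Psi(v)=\max_{w\in B}\,[\Phi(w)-\Delta(w,v)],\qquad g(v)=\Psi(v)-\Phi(v)\ge0.$$

By property 4 the maximizer $\hat v$ is unique. Hence $\hat v$, $\Psi$ and $g$ are continuous in $v$. Since $\Delta(w,v)=O(|w-v|^2)$, we have $g(v)>0$ whenever $v$ is not stationary.

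Use $\hat v_t$ as a candidate in the definition of $\Psi(v_{t+1})$. Properties 2 and 3 give, for a constant $C$,

$$\Psi(v_{t+1})\ge\Psi(v_t)+K\gamma_t(\hat v_t-v_t)\cdot y_t-C\gamma_t^2|y_t|^2.$$

By the Lipschitz condition and property 1,

$$(\hat v-v)\cdot\nabla\Phi(v)\ge\Phi(\hat v)-\Phi(v)-\tfrac L2|\hat v-v|^2\ge g(v)+|\hat v-v|^2.$$

Since $\beta_t|\hat v_t-v_t|\le|\hat v_t-v_t|^2+\beta_t^2/4$, it follows that

$$E[\Psi(v_{t+1})\mid\mathcal F_t]\ge\Psi(v_t)+K\gamma_tg(v_t)-\varepsilon_t,\qquad\varepsilon_t=\tfrac K4\gamma_t\beta_t^2+C\gamma_t^2\sigma_t^2.$$

The $\varepsilon_t$ are summable. Thus $\Psi(v_t)+\sum_{s<t}\varepsilon_s$ is a bounded submartingale, and $\Psi(v_t)$ converges almost surely. Taking expectations and summing also gives

$$\sum_t\gamma_tg(v_t)<\infty\quad\text{a.s.}\tag{A.1}$$

We next bound the movement of $v_t$. Let $d_t^n=\gamma_tk^n(v_t^n)y_t^n$. If $s<t$ and $v_t^n>v_s^n$, let $i$ be the last index in $[s,t)$ with $v_i^n\le v_s^n$. None of $v_{i+1}^n,\dots,v_t^n$ is the lower endpoint of $B^n$, so

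$$v_t^n-v_s^n\le\sum_{j=i}^{t-1}d_j^n.$$

The case $v_t^n<v_s^n$ is symmetric. By (C2) the conditional mean of $d_j$ is $O(\gamma_j)$. By (C3) the centered $d_j$ are the increments of an almost surely convergent martingale. Therefore

$$|v_t-v_s|\le C'\sum_{j=s}^{t-1}\gamma_j+\rho_s\quad(t\ge s),\tag{A.2}$$

where $C'>0$ is constant and $\rho_s\to0$ almost surely.

Suppose a limit point $v^*$ has $g(v^*)>0$. Choose $r>0$ so that $g\ge g(v^*)/2$ within distance $2r$ of $v^*$, and put $\tau=r/(2C')$. There are arbitrarily large $s$ with $|v_s-v^*|<r$ and $\rho_s<r/2$. For each of them, (A.2) keeps $v_t$ within $2r$ of $v^*$ as long as $\sum_{j=s}^{t-1}\gamma_j\le\tau$. By (C1), $\sum_{t\ge s}\gamma_tg(v_t)\ge\tau g(v^*)/2$, which contradicts (A.1).

So $g$ vanishes at every limit point. These points are therefore stationary, $g(v_t)\to0$, and $\Phi(v_t)=\Psi(v_t)-g(v_t)$ converges. $\square$

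### A.2. *Proof of T3.4*

Write $\kappa^n(p^n)=m^n\,d\lambda^n/dp^n$. If $\kappa^n(p^n)=\kappa^j(p^j)$ for all $n\ne j$ and all interior prices, then (3.8) holds. After renumbering, there is therefore an interior point $p^*$ of $B^1\times B^2$ with $\kappa^1(p^{*1})\ne\kappa^2(p^{*2})$.

We construct a market for these two firms. Any others are accommodated by adding $\sum_{n>2}e^{-p^n}$ to $W$, which leaves the mean demands and $G^1,G^2$ of the first two unchanged. The sets $A$ and $U$ below are then multiplied by $\prod_{n>2}B^n$ and by its interior, respectively.

*Step 1: a rest point with rotation.* Let

$$W_0(p)=\sum_{n=1}^2\frac1{\nu^n}e^{-\nu^n(p^n-p^{*n})}+\mu\log(1+e^{-p^1}+e^{-p^2}).$$

The field $G$ is linear in $W$, and the first sum contributes $\lambda^n(p^{*n})(1-\nu^nm^{*n})$ to $G^n(p^*)$. For small $\mu>0$ we can therefore choose $\nu^1,\nu^2>0$ so that $G(p^*)=0$. This market has a positive definite Hessian, positive demands, and $\partial_2D^1>0$.

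Differentiating (3.5) gives

$$\partial_2G^1-\partial_1G^2=(\kappa^2-\kappa^1)\,\partial_2D^1.$$

Hence the Jacobian of $G$ at $p^*$ is $S+\omega J$, where $S$ is symmetric, $\omega\ne0$, and $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

*Step 2: a trapping annulus.* Let $H=\operatorname{diag}(k^1(p^{*1}),k^2(p^{*2}))$ and $Q(x)=x'H^{-1}x$. Choose $\rho_1,\rho_2>0$ so that $|x|\le\frac12$ when $Q\le3\rho_1$, and $|x|\ge2$ when $Q\ge\rho_2$.

Let $u$ be the nonzero vector with components $\lambda^n(p^{*n})m^{*n}$. Take a smooth, compactly supported function $w$ such that, on a neighborhood of $\{Q\le3\rho_2\}$,

$$u\cdot\nabla w(x)=\tfrac12|x|^2-\tfrac14|x|^4-\tfrac12x'Sx.$$

Such a function is obtained by integrating the right side in the direction $u$ and multiplying by a cutoff. For $\eta>0$ put $x=(p-p^*)/\eta$ and

$$W(p)=W_0(p)-\eta^3w(x).$$

The perturbation is supported near $p^*$, and its first and second derivatives are $O(\eta)$. For small $\eta$ the Hessian therefore remains positive definite, and the demands and the cross effect remain positive.

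By the second expression in (3.5), the perturbation adds

$$\eta\sum_j\lambda^jm^j\frac{\partial^2w}{\partial x^n\partial x^j}(x)+O(\eta^2)$$

to $G^n$. Let $F^n=k^nG^n$ for the perturbed market. As $\eta\to0$, uniformly on $\{Q\le3\rho_2\}$,

$$\eta^{-1}F(p^*+\eta x)\to H\big[(S+\omega J)x+\nabla(u\cdot\nabla w)(x)\big]=Hf(x),$$

where

$$f(x)=\omega Jx+(1-|x|^2)x.$$

Now $|f(x)|\ge|\omega||x|$ and $\nabla Q\cdot Hf=2|x|^2(1-|x|^2)$. Regard $Q$ as a function of $p$, and set

$$A=\{\rho_1\le Q\le3\rho_2\},\qquad A_1=\{2\rho_1\le Q\le2\rho_2\},\qquad U=\operatorname{int}A_1.$$

Fix $\eta$ so small that the following hold.

1. $A$ lies in the interior of $B^1\times B^2$.
2. $F\ne0$ on $A$.
3. On $A$, $\nabla Q\cdot F>0$ where $Q\le3\rho_1$, and $\nabla Q\cdot F<0$ where $Q\ge\rho_2$.

By 1 and 2, $A$ contains no rest point. By compactness there is $\delta_0>0$ such that $A$ contains every point within $\delta_0$ of $A_1$, and

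$$p\in A_1,\quad0<\gamma\le\delta_0,\quad|e-F(p)|\le\delta_0\quad\Longrightarrow\quad p+\gamma e\in A_1.\tag{A.3}$$

Indeed, by 3 such a step raises $Q$ near the inner boundary of $A_1$ and lowers it near the outer boundary. From any other point it is too short to reach the boundary.

*Step 3: the random process.* For $n=1,2$ let

$$e_t^n=E[h^nz_t^n\mid\mathcal F_t],\qquad M_t^n=\sum_{s<t}\gamma_s(h^nz_s^n-e_s^n).$$

By L3.1(i), $e_t=F(p_t)+O(a_t)$. The martingale $M_t$ satisfies $E|M_t|^2\le C\sigma^2\sum_s(\gamma_s/a_s)^2$, so it converges almost surely.

Choose $\delta_1\in(0,\delta_0]$ so that $F$ varies by at most $\delta_0/2$ between points of $A$ at distance at most $\delta_1$. If $\delta$ in (3.10) is small enough, then $\gamma_t\le\delta_0$ and $|e_t-F(p_t)|\le\delta_0/2$ for all $t$. By Doob's inequality we may also arrange that $\sup_t|M_t|\le\delta_1$ with probability at least $1-\varepsilon$.

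On this event we show by induction that $\tilde p_t=p_t-M_t$ lies in $A_1$. This holds for $t=1$. If it holds at $t$, then $p_t\in A$ and $|e_t-F(\tilde p_t)|\le\delta_0$, so (A.3) gives $\tilde p_t+\gamma_te_t\in A_1$. Before truncation the next price is $\tilde p_t+\gamma_te_t+M_{t+1}$, which lies in $A$. No truncation occurs, and therefore

$$\tilde p_{t+1}=\tilde p_t+\gamma_te_t\in A_1.$$

Thus $p_t\in A$ for all $t$. If $p_t$ converged to some $\bar p\in A$, then $\tilde p_t$ would converge too. But its increments would be $\gamma_t(F(\bar p)+o(1))$, with $F(\bar p)\ne0$ and $\sum\gamma_t=\infty$. This is impossible. $\square$

## REFERENCES

[1] S. Barta and P. Varaiya, "Stochastic Models of Price Adjustment," *Annals of Economic and Social Measurement* 5 (3), (1976), pp. 267–281.

[2] J. Kiefer and J. Wolfowitz, "Stochastic Estimation of the Maximum of a Regression Function," *Ann. Math. Statist.* 23, (1952), pp. 462–466.

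[3] S. Huck, H.-T. Normann and J. Oechssler, "Through Trial and Error to Collusion," *Intl. Econ. Rev.* 45, (2004), pp. 205–224.

[4] W. L. Cooper, T. Homem-de-Mello and A. J. Kleywegt, "Learning and Pricing with Models That Do Not Explicitly Incorporate Competition," *Oper. Res.* 63, (2015), pp. 86–103.

[5] Lin and Sarıtaç, working paper, (2025), as described in [6] and [9].

[6] J. Baek, V. F. Farias and F. Wu, "Misspecified Estimate-then-Optimize Leads to Supra-Competitive Prices," arXiv:2605.16064, (2026).

[7] K. T. Hansen, K. Misra and M. M. Pai, "Algorithmic Collusion: Supra-competitive Prices via Independent Algorithms," *Marketing Sci.* 40, (2021), pp. 1–12.

[8] J. M. Meylahn and A. V. den Boer, "Learning to Collude in a Pricing Duopoly," *Manufacturing & Service Oper. Management* 24, (2022), pp. 2577–2594.

[9] B. Light and W. Wang, "Conjectural Variations in Competitive Dynamic Pricing: A Learning Foundation via Experimentation Design and Feedback Structure," arXiv:2602.12888, (2026).

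[10] F. P. Ramsey, "A Contribution to the Theory of Taxation," *Econ. J.* 37, (1927), pp. 47–61.

[11] J. E. Roemer, "Kantian Equilibrium," *Scand. J. Econ.* 112, (2010), pp. 1–24.

[12] D. Davis and D. Drusvyatskiy, "Stochastic Model-Based Minimization of Weakly Convex Functions," *SIAM J. Optim.* 29, (2019), pp. 207–239.

[13] S. Zhang and N. He, "On the Convergence Rate of Stochastic Mirror Descent for Nonsmooth Nonconvex Optimization," arXiv:1806.04781, (2018).

[14] A. Prékopa, "On Logarithmic Concave Measures and Functions," *Acta Sci. Math. (Szeged)* 34, (1973), pp. 335–343.

[15] A. Caplin and B. Nalebuff, "Aggregation and Imperfect Competition: On the Existence of Equilibrium," *Econometrica* 59, (1991), pp. 25–59.

[16] W. Dinkelbach, "On Nonlinear Fractional Programming," *Management Sci.* 13, (1967), pp. 492–498.
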